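\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand\PP{\mathsf{PP}}
\newcommand\PPJ{\mathsf{PPJ}}
\newcommand\PPJf{\mathsf{PPJ^f}}
\newcommand\LPP{\mathsf{LPP_1}}
\newcommand\pspace{\mathsf{PSPACE}}
\newcommand\R{\mathbb{R}}
\newcommand\Aff{\mathbb{A}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cS{\mathcal{S}}
\newcommand\cH{\mathcal{H}}
\newcommand\cF{\mathcal{F}}
\newcommand\cE{\mathcal{E}}
\newcommand\fM{\mathfrak{M}}

\title{Finite Axiomatizability of Probabilistic Logics\\ with Semialgebraic Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
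\maketitle

\begin{abstract}
Consider an iterated probabilistic logic in which every operator states a semialgebraic condition on the joint distribution of its arguments. Thresholds, comparisons, conditional probabilities and independence are examples. Call an operator numerical if it depends on more than which probabilities are zero. We prove that if the logic has a numerical operator and can express probability one, then it has no Hilbert calculus whose axioms and finitary rules are schemes in boundedly many formula variables. Arbitrary side conditions on numerical parameters are allowed. For operators of bounded arity this gives an exact dichotomy. If probability one is not expressible, the negative result still holds for rules that preserve truth in a model.

For rational thresholds we show that each additional formula variable is needed, while a single rule with a fresh variable yields a finite, weakly complete calculus. It follows that finitely many valid schemes and admissible schematic rules of threshold logic cannot give the probabilistic justification logic PPJ the internalization property. A variant based on the fresh-variable rule has this property, and its satisfiability problem is still PSPACE-complete.
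\end{abstract}

\textbf{keywords:} probabilistic logic, finite axiomatizability, admissible rules, justification logic, internalization

\section{Introduction}

\subsection{Background and Related Work}

A probabilistic logic extends propositional logic by operators that constrain the probabilities of formulas. The best known are the threshold operators $P_{\geq s}$ for rational $s\in[0,1]$, where $P_{\geq s}A$ says that $A$ has probability at least $s$. With nesting they give the logic $\LPP$~\cite{orm}. The same operators underlie the logic of type spaces in game theory~\cite{aumann,hm}.

The standard calculus for $\LPP$ has finitely many axiom schemes, with side conditions on the thresholds. It also has the infinitary \emph{Archimedean rule}: from $A\to P_{\geq s-1/k}B$ for all $k\geq 1/s$, infer $A\to P_{\geq s}B$. Since the logic is not compact, some such rule is needed for strong completeness. This argument says nothing about weak completeness, that is, about deriving the valid formulas. Finitary weakly complete calculi do exist, but they are not given by schemes in a bounded number of formulas. Heifetz and Mongin~\cite{hm} use a rule about lists of formulas of any length. Zhou~\cite{zhou} keeps a single premise of the Archimedean rule, chosen according to the formulas involved. Fagin, Halpern and Megiddo~\cite{fhm} pass to a richer language, whose axioms range over linear combinations of any length.

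The distinction matters in justification logic, where $t:A$ says that the term $t$ is evidence for $A$. Kokkinis~\cite{kok} proved that satisfiability in the probabilistic justification logic $\PPJ$ of~\cite{kos} is $\pspace$-complete. His algorithm unifies axiom schemes and solves their side conditions, and it relies on there being finitely many schemes. The terms of $\PPJ$, however, do not record the Archimedean rule. So it is natural to ask whether finitely many further schemes and rules could provide \emph{internalization}, the characteristic property of justification logics that every theorem is justified by a term. This leads to a question about probability alone: which probabilistic logics have a finite Hilbert calculus?

Negative results are known for particular languages. Scott and Suppes~\cite{ss} showed that certain classes of measurement structures are not defined by a universal sentence, using structures that have a numerical representation locally but not globally. Comparative probability requires cancellation conditions~\cite{kps} of unbounded length~\cite{fishburn}. Studen\'y~\cite{studeny} proved that conditional independence of random variables has no finite characterization. The work closest to ours is that of Ibeling, Icard, Mierzewski and Moss\'e~\cite{iimm}. They study a range of additive and multiplicative languages and prove that the logic of comparative probability is not finitely axiomatizable.

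Each of these arguments is built for one language. They do not exclude that other operators, or stronger rules, would permit a finite calculus.

\subsection{Our Contribution}

We treat all semialgebraic operators at once. Our main result, Theorem~\ref{thm:main}, gives for every numerical operator $O$ and every $m$ a valid formula $F$ that uses only $O$ and has no nesting. Take any semialgebraic language that contains $O$ and expresses probability one. Then $F$ cannot be derived from all the valid formulas and all the finitary admissible rules of that language that have at most $m$ variables.

Consequently, among semialgebraic languages of bounded arity that express probability one, only the notational variants of the modal logic $\mathsf D$ have a finite Hilbert calculus. For languages that do not express probability one, we obtain the negative result for rules that preserve truth in a model. The theorem applies to thresholds, to independence of events and to comparative conditional probability. To our knowledge, no earlier result covers arbitrary operators, arbitrary extensions of the language, or arbitrary admissible rules. Schemes whose metavariables range over sums or products of any length, as in~\cite{fhm,iimm}, involve unboundedly many formulas and are not affected.

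The proof follows the local--global pattern of~\cite{ss}. The new ingredient is a sample space on which many probabilistic statements are locally independent, although together they depend on few real parameters. Counting sign patterns, as is done for real matroids~\cite{alon}, then replaces any explicit cancellation law. A separate argument deals with admissible rules.

For $\LPP$ we show that, for every $m\geq2$, rules in $m$ variables miss a valid formula in $m+1$ variables. We also give a finite calculus with one rule that has a freshness condition, so closure under substitution cannot be dropped from the main theorem. This rule is inspired by the splitting of events in~\cite{kps} and by Burgess's rule for comparative probability~\cite{burgess}. Finally we use both results to answer the question about internalization.

\subsection{Outline of the Paper}

Section~\ref{sec:pre} contains the definitions and two classical tools. Section~\ref{sec:local} constructs structures that are locally but not globally probabilistic. Section~\ref{sec:calculi} proves the main theorem. Section~\ref{sec:appl} treats threshold logic and justification logic, and Section~\ref{sec:concl} lists open questions.

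\section{Preliminaries}\label{sec:pre}

\begin{definition}[Operators]
A $k$-ary \emph{operator}, $k\geq1$, is a semialgebraic set $O$ of probability distributions on $\{0,1\}^k$. That is, membership in $O$ is determined by the signs of finitely many real polynomials. The operator is \emph{modal} if membership depends only on the support of the distribution, and \emph{numerical} otherwise. A \emph{signature} is any set of operators.
\end{definition}

\begin{definition}[Formulas and Models]
The formulas of a signature $\Sigma$ are
\[
A::=p\mid\top\mid\lnot A\mid A\land A\mid O(A,\ldots,A)\qquad(O\in\Sigma),
\]
where $p$ ranges over countably many variables. A formula is \emph{flat} if it is a Boolean combination of operators applied to propositional formulas.

A \emph{model} is a finite non-empty set of worlds, with a truth assignment and a distribution $\mu_w$ on the worlds for every world $w$. The formula $O(A_1,\ldots,A_k)$ is true at $w$ if the joint distribution of the truth values of $A_1,\ldots,A_k$ under $\mu_w$ belongs to $O$. A formula is \emph{valid} if it is true at all worlds of all models. We write $\PP(\Sigma)$ for the set of valid formulas.
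\end{definition}

Infinite measurable models, finitely or countably additive, give the same valid formulas. Indeed, given $A$, identify the worlds that agree on its subformulas, choose a representative of each class, and push its measure forward to the classes. This preserves the truth values of the subformulas.

We write $\Box$ for $P_{\geq1}$. A signature \emph{expresses certainty} if one of its formulas in the variable $p$ is equivalent to $\Box p$. The following operators are numerical, for $0<s<1$:
\begin{gather*}
\Pr(A)\geq s,\qquad \Pr(A)\geq\Pr(B),\qquad \Pr(A\land B)\geq s\Pr(B),\\
\Pr(A\land B)=\Pr(A)\Pr(B),\qquad \Pr(A\land B)\Pr(D)\geq\Pr(C\land D)\Pr(B).
\end{gather*}

\begin{definition}[Hilbert Calculi]
A \emph{rule} $B_1,\ldots,B_l/B_0$ has finitely many premises. It is an \emph{axiom} if $l=0$. Its \emph{width} is the number of variables in it. It is \emph{admissible} if each of its substitution instances with valid premises has a valid conclusion.

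A \emph{Hilbert calculus} is any set of rules. Derivations are finite and use substitution instances of the rules. The calculus has \emph{finite width} if the widths of its rules are bounded. It \emph{axiomatizes} $\PP(\Sigma)$ if it derives exactly the valid formulas.

The calculus $\cH_m(\Sigma)$ consists of all admissible rules of width at most $m$, all propositional tautologies, modus ponens, and the replacement rules
\[
p_1\leftrightarrow q_1,\ \ldots,\ p_k\leftrightarrow q_k\ /\ O(p_1,\ldots,p_k)\leftrightarrow O(q_1,\ldots,q_k)\qquad(O\in\Sigma).
\]
\end{definition}

A scheme with a side condition on its thresholds is a set of rules of one width. So finitely many such schemes form a calculus of finite width, whatever the side conditions are. Every rule of a calculus that axiomatizes $\PP(\Sigma)$ is admissible. If such a calculus has finite width, it is therefore contained in some $\cH_m(\Sigma)$.

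We use two known results. The first is a form of the sign pattern bound that goes back to Warren. The second is a special case of Motzkin's transposition theorem, with denominators cleared.

\begin{theorem}[{\cite[Theorem 6.2.1]{matousek}}]\label{thm:signs}
Let $n\geq e\geq2$ and $b\geq1$. Any $n$ real polynomials of degree at most $b$ in $e$ variables realize at most $(50bn/e)^e$ sign vectors in $\{-,0,+\}^n$.
\end{theorem}

\begin{theorem}[{\cite[Section 7.8]{schrijver}}]\label{thm:motzkin}
Consider finitely many conditions $\nu(X)\geq s$ or $\nu(X)>s$ on a distribution $\nu$ over a finite non-empty set, with rational bounds $s$. Suppose that they have no common solution. Then there are an integer $K\geq0$ and a list of these conditions, possibly with repetitions, with sets $X_1,\ldots,X_l$ and bounds $s_1,\ldots,s_l$, such that:
\begin{enumerate}[label=(\arabic*)]
\item every point lies in at most $K$ of the $X_i$;
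\item either $\sum_i s_i>K$, or $\sum_i s_i=K$ and some listed condition is strict.
\end{enumerate}
\end{theorem}

\section{Local and Global Representability}\label{sec:local}

Let $\Omega$ be a finite non-empty set. Its subsets are called \emph{events}. For a partition $\cP$ of $\Omega$, an event is $\cP$-\emph{measurable} if it is a union of cells, and a function is $\cP$-measurable if it is constant on each cell.

\begin{definition}[Structures]
A $\Sigma$-\emph{structure} on $\Omega$ assigns a truth value to every expression $O(E_1,\ldots,E_k)$, where $O\in\Sigma$ and the $E_j$ are events. It is \emph{representable} if some distribution on $\Omega$ gives all these truth values. It is $M$-\emph{locally representable} if, for every partition $\cP$ with at most $M$ cells, some distribution $\nu_\cP$ gives the right truth values for all tuples of $\cP$-measurable events.
\end{definition}

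\subsection{A Family of Sample Spaces}

Fix a set $D$ with $d\geq2$ elements and an integer $M\geq2$. Put $r=2M$ and define
\begin{align*}
\Omega_0&=D,\\
\Omega_{\ell+1}&=\{(x_1,\ldots,x_r,y_1,\ldots,y_r)\in\Omega_\ell^{2r}\mid y\text{ is a rearrangement of }x\}.
\end{align*}
We call the $x_j$ and $y_j$ \emph{blocks}, and regard $\Omega_\ell$ as a subset of $D^N$, where $N=(2r)^\ell$. For $I\subseteq\{1,\ldots,N\}$, let $V_\ell(I)$ be the space of real functions on $\Omega_\ell$ of the form
\[
f(\omega)=c+\sum_{i\in I}f_i(\omega_i).
\]
We write $V_\ell$ when $I$ contains all coordinates.

\begin{lemma}\label{lem:space}
For every $\ell$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $|I|\leq r$, then the projection $\Omega_\ell\to D^I$ is onto.
\item If $f\in V_\ell$ takes $n\leq M$ values, then $f\in V_\ell(I)$ for some $I$ with $|I|\leq n-1$.
\item $\dim V_\ell\leq1+(d-1)(2r-1)^\ell$.
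\item For every strictly positive distribution $\rho$ on $D$, there is a strictly positive distribution on $\Omega_\ell$ whose $N$ marginals all equal $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
All claims are clear for $\ell=0$. We pass from $\ell$ to $\ell+1$.

First observe that any $r$ of the $2r$ blocks can be prescribed arbitrarily in $\Omega_\ell$. There are enough free positions in $x$ to hold the prescribed entries of $y$, and once $x$ is filled in we can complete $y$ to a rearrangement of it. Together with the induction hypothesis, this proves (a).

For (b) we use the inequality $|X+Y|\geq|X|+|Y|-1$ for finite non-empty sets of reals. It shows that a sum of functions of independently varying arguments, which take $n_1,n_2,\ldots$ values, takes at least $1+\sum_j(n_j-1)$ values. Write
\[
f=\sum_{j=1}^r f_j(x_j)+\sum_{j=1}^r g_j(y_j)\qquad(f_j,g_j\in V_\ell).
\]
Form the bipartite graph that joins $j$ to $j'$ when $f_j+g_{j'}$ is not constant on $\Omega_\ell$. Any matching extends to a permutation $\pi$. On the points with $y_{\pi(j)}=x_j$ for all $j$, the $x_j$ vary independently and $f=\sum_j(f_j+g_{\pi(j)})(x_j)$. Hence every matching has at most $n-1$ edges.

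Let $J$ and $J'$ be the sets of left and right endpoints of a maximal matching. Both have fewer than $M$ elements, and $f_j+g_{j'}$ is constant whenever $j\notin J$ and $j'\notin J'$. Choose $j_0\notin J$ and put $h=f_{j_0}$. Then $g_j+h$ is constant for $j\notin J'$, and so $f_j-h$ is constant for $j\notin J$. Since
\begin{equation}\label{eq:relation}
\sum_{j=1}^r h(x_j)=\sum_{j=1}^r h(y_j)\qquad\text{on }\Omega_{\ell+1},
\end{equation}
we obtain, for some constant $c$,
\[
f=c+\sum_{j\in J}(f_j-h)(x_j)+\sum_{j\in J'}(g_j+h)(y_j).
\]
At most $r$ blocks occur here, so they vary independently. If the summands take $n_1,n_2,\ldots$ values, then $\sum_j(n_j-1)\leq n-1$. Applying the induction hypothesis to each summand proves (b).

Modulo constants, $V_{\ell+1}$ is a linear image of the direct sum of $2r$ copies of $V_\ell$. Equation~\eqref{eq:relation} holds for every $h\in V_\ell$, so the kernel contains one such copy. This proves (c).

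For (d), draw $x_1,\ldots,x_r$ independently from the distribution given for $\Omega_\ell$, and obtain $y$ by applying a uniformly random permutation.
\end{proof}

\subsection{Structures That Are Only Locally Representable}

\begin{theorem}\label{thm:local}
Let $O$ be a numerical $k$-ary operator and let $M\geq2^k$. There are a finite set $\Omega$, $k$-tuples of events $\bar E_1,\ldots,\bar E_N$ and a set $Z\subseteq\{1,\ldots,N\}$ such that the statement
\begin{equation}\label{eq:pattern}
\bigwedge_{i\in Z}O(\bar E_i)\land\bigwedge_{i\notin Z}\lnot O(\bar E_i)
\end{equation}
has the following properties:
\begin{enumerate}[label=(\arabic*)]
\item it is false under every distribution on $\Omega$;
\item for every finite signature $\Sigma_0$ containing $O$, it is true in some $M$-locally representable $\Sigma_0$-structure on $\Omega$.
\end{enumerate}
\end{theorem}

\begin{proof}
There are two distributions with the same support $D\subseteq\{0,1\}^k$ of which exactly one lies in $O$. Thus $2\leq d=|D|\leq M$. The segment between them meets $O$ in a finite union of points and intervals. At a boundary point we find a strictly positive distribution $\rho$ on $D$ and a vector $u\in\R^D$ with sum $0$ such that
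\begin{equation}\label{eq:flip}
\rho+\varepsilon u\in O\iff\rho\notin O\qquad\text{for all small }\varepsilon>0.
\end{equation}
We take $\Omega=\Omega_\ell$ and $V=V_\ell$, for a large $\ell$. The $j$-th event of $\bar E_i$ says that the $j$-th bit of $\omega_i$ is $1$. So a distribution satisfies $O(\bar E_i)$ exactly when its $i$-th marginal lies in $O$. For a signed measure $\nu$ we write $\nu(f)=\sum_\omega\nu(\omega)f(\omega)$.

\paragraph{Choosing $Z$.}
Let $O$ be described by $c$ polynomials of degree at most $b$, and put $e=(d-1)(2r-1)^\ell$. By Lemma~\ref{lem:space}(c), there are $f_1,\ldots,f_e$ that span $V$ together with the constants. All marginals of a distribution $\nu$ are affine functions of $\nu(f_1),\ldots,\nu(f_e)$. Hence the set of indices $i$ for which $\nu$ satisfies $O(\bar E_i)$ is determined by the signs of $cN$ polynomials in $e$ variables.

The ratio $N/e$ tends to infinity with $\ell$. By Theorem~\ref{thm:signs}, for large $\ell$ the number of sets that arise is at most
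\[
(50bcN/e)^e<2^N.
\]
Fix such an $\ell$ and a set $Z$ that does not arise. This gives (1).

\paragraph{Local Perturbations.}
Let $S=Z$ if $\rho\notin O$, and let $S$ be the complement of $Z$ otherwise. Say that a signed measure on $\Omega$ \emph{fits} a set $I$ of coordinates if it has total mass $0$ and its $i$-th marginal is $u$ for $i\in I\cap S$ and $0$ for $i\in I\setminus S$.

Such a measure exists whenever $|I|\leq r$. On $D^I$, take the sum over $i\in I\cap S$ of the product measure with factor $u$ at $i$ and $\rho$ elsewhere. Then lift it to $\Omega$ along a right inverse of the projection, which exists by Lemma~\ref{lem:space}(a).

From now on $\cP$ and $\cQ$ denote partitions with at most $M$ cells. Let $W_\cP$ be the space of $\cP$-measurable functions in $V$. By Lemma~\ref{lem:space}(b), it is covered by the subspaces $V(I)$ with $|I|<M$. A real vector space is not a finite union of proper subspaces, so $W_\cP\subseteq V(I_\cP)$ for some $I_\cP$ with $|I_\cP|<M$. For the partition $\cP_i$ given by the value of $\omega_i$, we take $I_{\cP_i}=\{i\}$. (These partitions are distinct by Lemma~\ref{lem:space}(a).) Choose a signed measure $\delta_\cP$ that fits $I_\cP$. Then
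\begin{equation}\label{eq:agree}
\delta_\cP(f)=\delta_\cQ(f)\qquad\text{for all }f\in W_\cP\cap W_\cQ.
\end{equation}
Indeed, $|I_\cP\cup I_\cQ|\leq r$, so some $\delta$ fits this union, and both sides equal $\delta(f)$.

\paragraph{A Generic Base Point.}
Let $V^\perp$ be the space of signed measures that vanish on $V$. The signed measures whose marginals all equal $\rho$ form a translate $\Aff$ of $V^\perp$. By Lemma~\ref{lem:space}(d), the strictly positive distributions form a non-empty open subset of $\Aff$.

Consider partitions $\cP,\cQ$, an operator $O'\in\Sigma_0$, a polynomial $g$ from its description, and a tuple $\bar E$ of arguments for $O'$ that is measurable for both partitions. There are finitely many such choices. Let $T$ be the linear map that sends a signed measure to the joint distribution of $\bar E$.

A linear functional that vanishes on $T(V^\perp)$ pulls back to a function on $\Omega$ that lies in $V$ and is measurable for both partitions. By~\eqref{eq:agree}, the functional vanishes on $T(\delta_\cQ-\delta_\cP)$. Therefore $T\delta_\cQ=T(\delta_\cP+\kappa)$ for some $\kappa\in V^\perp$. Define a polynomial function $G$ on $\Aff\times\R$ by
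\[
G(\mu,\varepsilon)=g\bigl(T(\mu+\varepsilon\delta_\cP)\bigr).
\]
Then
\[
G(\mu+\varepsilon\kappa,\varepsilon)=g\bigl(T(\mu+\varepsilon\delta_\cQ)\bigr).
\]
If $G$ is identically zero, both displayed values vanish. Otherwise $G=\varepsilon^aH$, where $H(\cdot,0)$ is not identically zero on $\Aff$. If $H(\mu,0)\neq0$, both values have the sign of $H(\mu,0)$ for all small $\varepsilon>0$.

Choose a strictly positive $\mu\in\Aff$ outside the zero sets of the finitely many polynomials $H(\cdot,0)$. Then choose $\varepsilon>0$ so small that all these signs agree, that~\eqref{eq:flip} holds, and that every
\[
\nu_\cP=\mu+\varepsilon\delta_\cP
\]
is a distribution. Now $\nu_\cP$ and $\nu_\cQ$ agree on $O'(\bar E)$ whenever $O'\in\Sigma_0$ and $\bar E$ is measurable for both partitions. Assign this common value to $O'(\bar E)$. If $\bar E$ is measurable for no partition with at most $M$ cells, assign any value.

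The resulting structure is $M$-locally representable. The $i$-th marginal of $\nu_{\cP_i}$ is $\rho+\varepsilon u$ for $i\in S$ and $\rho$ otherwise. By~\eqref{eq:flip} and the choice of $S$, the structure satisfies~\eqref{eq:pattern}.
\end{proof}

We may view a structure as a Boolean algebra with one relation for each operator. Since $m$ events generate a partition with at most $2^m$ cells, we get a theorem of Scott--Suppes type for every numerical operator.

\begin{corollary}
If a finite signature contains a numerical operator, then no universal first-order sentence defines representability among its finite structures.
\end{corollary}

\section{Hilbert Calculi}\label{sec:calculi}

\subsection{From Structures to Derivations}

Let $|\Omega|\leq2^n$. Identify $\Omega$ with a set of truth assignments to $p_1,\ldots,p_n$, and fix a map $\pi:\{0,1\}^n\to\Omega$ that is the identity on $\Omega$. For an event $E$, let $\alpha_E$ be a propositional formula that is true exactly on $\pi^{-1}(E)$. Given a Boolean combination $\Phi$ of expressions $O(\bar E)$, let $F_\Phi$ be the flat formula obtained by replacing each event $E$ with $\alpha_E$.

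If $\Phi$ is true under every distribution on $\Omega$, then $F_\Phi$ is valid, because the distribution at any world can be pushed forward to $\Omega$.

An admissible rule need not preserve truth in a model, so evaluating it in one structure is not enough. The next proof instead simulates a locally representable structure inside ordinary models, by means of a substitution.

\begin{lemma}\label{lem:transfer}
Let $\Sigma$ express certainty and contain the operators of $\Phi$. Suppose that, for every finite $\Sigma_0\subseteq\Sigma$ containing these operators, $\Phi$ is false in some $2^m$-locally representable $\Sigma_0$-structure on $\Omega$. Then $F_\Phi$ is not derivable in $\cH_m(\Sigma)$.
\end{lemma}

\begin{proof}
Suppose that there is a derivation. Let $\Sigma_0$ be the set of operators in it, and let $\cS$ be a structure as in the hypothesis. Extend each $\omega\in\Omega$ by making all further variables false. For a formula $A$, let $\|A\|$ be the set of $\omega\in\Omega$ such that $A$ is true in the one-world model with assignment $\omega$.

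A \emph{marked model} is a model $\fM$ together with a set $X$ of its worlds. We define truth $\Vdash$ for $\Sigma_0$-formulas by the usual clauses, with one exception: at $w\in X$,
\[
w\Vdash O(A_1,\ldots,A_k)\iff O(\|A_1\|,\ldots,\|A_k\|)\text{ is true in }\cS.
\]
Call a formula \emph{robust} if it is true at every world of every marked model. The formula $F_\Phi$ is false at marked worlds, since $\|\alpha_E\|=E$. So it suffices to show that every step of the derivation preserves robustness.

This is clear for tautologies and modus ponens. It also holds for replacement, since robustness of $A\leftrightarrow B$ implies $\|A\|=\|B\|$. Consider now an admissible rule $B_1,\ldots,B_l/B_0$ with variables $q_1,\ldots,q_{m'}$, where $m'\leq m$. Suppose that it is applied with a substitution $\sigma$ and that $\sigma B_1,\ldots,\sigma B_l$ are robust.

The events $\|\sigma q_j\|$ generate a partition $\cP$ with at most $2^m$ cells. In one-world models every operator acts as a truth function. Hence $\|\sigma C\|$ is $\cP$-measurable for every subformula $C$ of the rule. Let $\nu$ be a distribution that agrees with $\cS$ on $\cP$-measurable events.

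\paragraph{A Formula for the Marked Worlds.}
Let $Q$ consist of $p_1,\ldots,p_n$ and the variables of the $\sigma q_j$. Take a variable $z\notin Q$, and let $h$ bound the nesting depth of operators in $\sigma B_0,\ldots,\sigma B_l$. Let $\chi_\omega$ be the conjunction of $\lnot z$ and the literals over $Q$ that are true under $\omega$. Put $\chi_E=\bigvee_{\omega\in E}\chi_\omega$, and define the $\Sigma$-formula
\[
G=z\ \land\ \Box\bigvee_{\omega\in\Omega}\bigwedge_{j=0}^h\Box^j\chi_\omega\ \land\bigwedge_{O\in\Sigma_0,\ \bar E}\pm O(\chi_{E_1},\ldots,\chi_{E_k}).
\]
A conjunct in the last part is positive if $\nu$ satisfies $O(\bar E)$, and negated otherwise.

\paragraph{A New Substitution.}
Define a translation $A^*$ that fixes the variables and $\top$, commutes with $\lnot$ and $\land$, and satisfies
\[
O(A_1,\ldots,A_k)^*=(G\land c)\lor\bigl(\lnot G\land O(A_1^*,\ldots,A_k^*)\bigr).
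\]
Here $c$ is $\top$ or $\lnot\top$, according to the value of $O(\|A_1\|,\ldots,\|A_k\|)$ in $\cS$. Let $\tau$ be the substitution $q_j\mapsto(\sigma q_j)^*$.

Take any model $\fM$, and mark the worlds at which $G$ is true in the ordinary sense. By induction, $w\models A^*$ if and only if $w\Vdash A$. We claim that, for every subformula $B$ of the rule and every world $w$,
\begin{equation}\label{eq:simulate}
w\models\tau B\iff w\Vdash\sigma B.
\end{equation}
We use induction on $B$. The only case that is not immediate is $B=O(C_1,\ldots,C_k)$ with $w$ marked. Put $E_j=\|\sigma C_j\|$.

Each world $v$ in the support of $\mu_w$ satisfies $\bigwedge_{j\leq h}\Box^j\chi_\omega$ for exactly one $\omega$. The worlds reachable from $v$ in at most $h$ steps of positive probability are therefore unmarked and agree with $\omega$ on $Q$. By induction on nesting depth, $v\Vdash\sigma C_j$ if and only if $\omega\in E_j$. The induction hypothesis now shows that $\tau C_j$ and $\chi_{E_j}$ are equivalent on the support of $\mu_w$.

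By the last part of $G$, we have $w\models\tau B$ exactly when $\nu$ satisfies $O(\bar E)$. Since $\bar E$ is $\cP$-measurable, this holds exactly when $O(\bar E)$ is true in $\cS$, that is, when $w\Vdash\sigma B$. This proves~\eqref{eq:simulate}.

The formulas $\sigma B_1,\ldots,\sigma B_l$ are robust and $\fM$ was arbitrary, so $\tau B_1,\ldots,\tau B_l$ are valid. By admissibility, $\tau B_0$ is valid.

\paragraph{Robustness of the Conclusion.}
Let $(\fM_0,X)$ be any marked model. Add each $\omega\in\Omega$ as a new world, with assignment $\omega$ and the point mass at itself. Give every world of $X$ the distribution $\nu$, and make $z$ true exactly on $X$. These changes do not affect $\Vdash$ at the old worlds for formulas without $z$. In the new model, $G$ is true exactly on $X$. By~\eqref{eq:simulate} and the validity of $\tau B_0$, the formula $\sigma B_0$ holds throughout $(\fM_0,X)$.
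\end{proof}

\subsection{The Dichotomy}

\begin{theorem}\label{thm:main}
Let $O$ be a numerical operator and let $m\geq1$. There is a valid flat formula $F$, whose only operator is $O$, such that $F$ is not derivable in $\cH_m(\Sigma)$ for any signature $\Sigma$ that contains $O$ and expresses certainty.

In particular, for such $\Sigma$, no Hilbert calculus of finite width axiomatizes $\PP(\Sigma)$.
\end{theorem}

\begin{proof}
Let $O$ be $k$-ary. Apply Theorem~\ref{thm:local} with $M=\max(2^m,2^k)$, and let $\Phi$ be the negation of~\eqref{eq:pattern}. Then $F=F_\Phi$ is valid and does not depend on $\Sigma$. Lemma~\ref{lem:transfer} shows that it is not derivable.
\end{proof}

\begin{corollary}[Dichotomy]
Let $\Sigma$ express certainty and have bounded arity. The following are equivalent:
\begin{enumerate}[label=(\arabic*)]
\item $\PP(\Sigma)$ is axiomatized by a finite Hilbert calculus;
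\item $\PP(\Sigma)$ is axiomatized by a Hilbert calculus of finite width;
\item every operator of $\Sigma$ is modal.
\end{enumerate}
\end{corollary}

\begin{proof}
Clearly (1) implies (2), and (2) implies (3) by Theorem~\ref{thm:main}. Assume (3). There are finitely many modal operators of bounded arity. Each of them is equivalent to a Boolean combination of formulas $\Box\alpha$ with $\alpha$ propositional. The supports of the distributions in a model form an arbitrary finite serial relation, so the logic of $\Box$ is $\mathsf D$ (see the proof of~\cite[Theorem 22]{kok}). Add the finitely many defining equivalences to the usual calculus for $\mathsf D$.
\end{proof}

Call a rule \emph{model-preserving} if its conclusion is true throughout a model whenever its premises are. Valid axioms, modus ponens, necessitation $p/\Box p$ and replacement are examples.

\begin{corollary}
Let $\Sigma$ be any signature with a numerical operator. No Hilbert calculus of finite width with model-preserving rules derives all valid flat formulas.
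\end{corollary}

\begin{proof}
A substitution amounts to a change of the truth assignments. So model-preserving rules are admissible in $\Sigma\cup\{\Box\}$, and Theorem~\ref{thm:main} applies to this signature.
\end{proof}

Since the missing formula is flat, this corollary also covers non-iterated logics presented by valid schemes, modus ponens and necessitation.

\section{Applications}\label{sec:appl}

In this section $\Sigma_{\mathrm{th}}$ is the set of rational threshold operators, so $\LPP=\PP(\Sigma_{\mathrm{th}})$. As usual, $P_{\leq s}A$ abbreviates $P_{\geq1-s}\lnot A$. The operators $P_{<s}$ and $P_{>s}$ are the negations of $P_{\geq s}$ and $P_{\leq s}$, and $P_{=s}A$ is $P_{\geq s}A\land P_{\leq s}A$.

\subsection{Threshold Logic}

\subsubsection{Every Width Is Needed}

For thresholds the missing formula can be an averaging principle, with the smallest possible number of variables.

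\begin{theorem}\label{thm:strict}
For every $m\geq2$, some valid flat formula of $\LPP$ in $m+1$ variables is not derivable in $\cH_m(\Sigma_{\mathrm{th}})$.
\end{theorem}

\begin{proof}
Successive middle binomial coefficients differ by a factor of at most $2$. So there is $N\geq4$ such that $2^m<\binom NK\leq2^{m+1}$, where $K=\lfloor N/2\rfloor$. Let
\[
\Omega=\Bigl\{\omega\in\{0,1\}^N\Bigm|\sum_i\omega_i=K\Bigr\},\qquad
E_i=\{\omega\mid\omega_i=1\},\qquad
\Phi=\bigvee_{i=1}^N P_{\leq K/N}E_i.
\]
Every distribution satisfies $\Phi$, since the probabilities of the $E_i$ add up to $K$. It remains to check the hypothesis of Lemma~\ref{lem:transfer}.

Call an event \emph{affine} if its indicator has the form $c+\sum_ic_i\omega_i$. It is known that the affine events are $\emptyset$, $\Omega$, the $E_i$ and their complements (see~\cite{fi}). Indeed, exchanging two coordinates shows that $c_i-c_j\in\{-1,0,1\}$, so the indicator equals $c'+\sum_{i\in I}\omega_i$ for some $I$. This function takes $1+\min(|I|,N-|I|,K)$ values, which forces $|I|\leq1$ or $|I|\geq N-1$.

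Fix finitely many thresholds. The signed measures of mass $1$ that give every $E_i$ the value $K/N$ form an affine space, which contains the uniform distribution. The measure of a non-affine event is not constant on this space. So the space contains a distribution $\mu$ under which no non-affine event has one of the thresholds as its probability.

A partition $\cP$ with at most $2^m$ cells does not separate all points of $\Omega$. Hence some $E_j$ is not $\cP$-measurable. Let $\nu_\cP=(1-\varepsilon)\mu+\varepsilon\lambda_j$, where $\lambda_j$ is uniform on $\Omega\setminus E_j$. For small $\varepsilon>0$, all $\nu_\cP$ agree with $\mu$ on the comparisons of non-affine events with the thresholds. Every $\cP$-measurable $E_i$ gets the probability
\[
(1-\varepsilon)\frac KN+\varepsilon\frac K{N-1}>\frac KN,
\]
which does not depend on $\cP$. So the $\nu_\cP$ define a $2^m$-locally representable structure in which $\Phi$ is false.
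\end{proof}

\subsubsection{A Finite Calculus with a Fresh Variable}

A \emph{local axiom} is a valid disjunction of at most six formulas $P_{\geq s}\alpha$ or $\lnot P_{\geq s}\alpha$, where each $\alpha$ is a propositional formula in $p_1,\ldots,p_4$, written in a fixed normal form. Up to the choice of thresholds, there are finitely many such disjunctions. Each one fails exactly when a linear system in the thresholds and sixteen probabilities has a solution. By Fourier--Motzkin elimination, its validity is a Boolean combination of rational linear inequalities in the thresholds. Thus the local axioms form finitely many schemes with linear side conditions.

The system $\cF$ has finitely many schemes for classical logic, the instances of the local axioms, modus ponens, and the rules
\[
\mathsf{(RE)}\ \frac{A\leftrightarrow B}{P_{\geq s}A\leftrightarrow P_{\geq s}B}
\qquad\qquad
\mathsf{(IV)}\ \frac{P_{=s}(A\lor(q\land B))\to C}{P_{\leq s}A\land P_{\geq s}(A\lor B)\to C}\,.
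\]
In the intermediate value rule $\mathsf{(IV)}$, the variable $q$ must not occur in $A$, $B$ or $C$. This rule is not closed under substitution.

\begin{theorem}\label{thm:fresh}
The system $\cF$ derives exactly the valid formulas of $\LPP$.
\end{theorem}

\begin{proof}
For soundness only $\mathsf{(IV)}$ needs an argument. Suppose that its conclusion fails at $w$. Choose $\lambda\in[0,1]$ with $\mu_w(A)+\lambda\mu_w(B\land\lnot A)=s$. Split every world into a copy with $q$ and a copy with $\lnot q$, and divide all probabilities between the copies in the proportion $\lambda:(1-\lambda)$. Formulas without $q$ keep their truth values, and the premise fails at the copies of $w$. We turn to completeness.

\paragraph{Witnesses.}
Start with a consistent formula. For each triple $A,B,s$ in turn, add
\[
P_{\leq s}A\land P_{\geq s}(A\lor B)\to P_{=s}(A\lor(q\land B)),
\]
where $q$ occurs neither in $A,B$ nor in the conjunction $H$ of the formulas chosen so far. This preserves consistency. Otherwise both the consequent and the negated antecedent would provably imply $\lnot H$, and by $\mathsf{(IV)}$ so would the antecedent. Extend the result to a maximal consistent set $\Gamma$.

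Let $\mathfrak B$ be the Boolean algebra of formulas modulo provable equivalence, written with set notation. For $X\in\mathfrak B$, write $\Gamma(X)\geq s$ for $P_{\geq s}X\in\Gamma$, and similarly for the other comparisons. This is well defined by $\mathsf{(RE)}$. For $s\notin[0,1]$, a comparison has the truth value that it would have for any probability.

Although $\Gamma(X)$ is not a number, the local axioms provide monotonicity and the usual laws of order. They also let us add and subtract bounds, strict or not, along disjoint unions. The witnesses give:
\begin{equation}\label{eq:witness}
\Gamma(X)\leq s,\ \ \Gamma(X\cup Y)\geq s\quad\Longrightarrow\quad\Gamma(X\cup Y')=s\ \text{ for some }Y'\subseteq Y\setminus X.
\end{equation}

\paragraph{Copies.}
Let $Y\subseteq U$ and $\Gamma(U)\leq1/4$. By~\eqref{eq:witness}, there is $Z$ disjoint from $U$ with $\Gamma(Y\cup Z)=1/4$. Applying~\eqref{eq:witness} again, we find $Y^*$ disjoint from $U\cup Z$ with $\Gamma(Y^*\cup Z)=1/4$. We call $Y^*$ a \emph{copy} of $Y$ outside $U$.

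For every $W$ disjoint from $Y\cup Y^*$, the elements $W\cup Y$ and $W\cup Y^*$ satisfy the same comparisons. Each implication needed here is an instance of a local axiom: it concerns the four elements $Y,Y^*,Z,W$ and has six literals, and disjointness can be built into the propositional formulas.

\paragraph{Finding a Distribution.}
Let $\mathfrak A$ be a finite subalgebra of $\mathfrak B$, with $n$ atoms. We claim that any finitely many comparisons about elements of $\mathfrak A$ that hold in $\Gamma$ are satisfied by a distribution on the atoms.

Suppose not. By passing to complements we may assume that all comparisons are lower bounds. Take $X_1,\ldots,X_l$, $s_1,\ldots,s_l$ and $K$ from Theorem~\ref{thm:motzkin}. Since $K\leq\sum_is_i\leq l$, we can enlarge the $X_i$ so that every atom lies in exactly $K$ of them.

Put $\eta=1/(4n(K+1))$. For an atom $a$, let $r_a$ be the largest multiple of $\eta$ with $\Gamma(a)\geq r_a$. By~\eqref{eq:witness}, there is $a'\subseteq a$ with $\Gamma(a')=r_a$. The remainder $\tilde a=a\setminus a'$ satisfies $\Gamma(\tilde a)\leq\eta$. For $X\in\mathfrak A$, put $\tilde X=\bigcup_{a\subseteq X}\tilde a$ and $r_X=\sum_{a\subseteq X}r_a$. Then
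\[
\Gamma(\tilde\top)=1-r_\top\qquad\text{and}\qquad\Gamma(\tilde X_i)\geq s_i-r_{X_i},
\]
where the second comparison is strict if the original one was.

Choose successively $K$ copies of each $\tilde a$, each outside $\tilde\top$ and all earlier copies. This is possible because the union to be avoided has upper bound $n(K+1)\eta=1/4$. Replacing one remainder at a time, we see that a union containing one copy of $\tilde a$ for each $a\subseteq X$ satisfies the same comparisons as $\tilde X$.

Let $Y$ be the union of all the copies. It splits into $K$ parts that behave like $\tilde\top$, so $\Gamma(Y)=K-Kr_\top$. It also splits into $l$ parts that behave like $\tilde X_1,\ldots,\tilde X_l$. Since $\sum_ir_{X_i}=Kr_\top$, this gives $\Gamma(Y)\geq\sum_is_i-Kr_\top$, strictly if some listed comparison is strict. This contradicts condition (2) of Theorem~\ref{thm:motzkin} and proves the claim.

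\paragraph{Defining the Model.}
Let $A$ be consistent, and let $\mathfrak A$ be generated by its subformulas. The worlds are the atoms of $\mathfrak A$. For each atom $w$, take a set $\Gamma_w$ as above that contains $w$. Read the truth assignment off $\Gamma_w$, and use the claim to choose $\mu_w$ in agreement with $\Gamma_w$ on the subformulas $P_{\geq s}B$ of $A$. By induction, a subformula is true at $w$ exactly when it belongs to $\Gamma_w$. So $A$ is satisfiable.
\end{proof}

\subsection{Probabilistic Justification Logic}

We recall $\PPJ$ in the form used in~\cite{kok}. Terms are built from constants and variables by $\cdot$, $+$ and $!$, and the threshold language is extended by formulas $t:A$. The axioms are the instances of finitely many valid schemes of $\LPP$, together with
\[
\mathsf{(J)}\ \ t:(A\to B)\to(t':A\to t\cdot t':B),\qquad
\mathsf{(+)}\ \ t:A\lor t':A\to t+t':A.
\]
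The rules are modus ponens, necessitation, the Archimedean rule and $\mathsf{(AN!)}$. The last one yields ${!^n}c:\cdots:{!c}:c:A$ for every constant $c$, every axiom $A$ and every $n\geq0$.

In a model, each world $w$ has an \emph{evidence function} $\cE_w$ from terms to sets of formulas, and $t:A$ is true at $w$ if $A\in\cE_w(t)$. Evidence functions must make the axioms about terms and the conclusions of $\mathsf{(AN!)}$ true. The system $\PPJ$ is sound and complete~\cite{kos}.

To \emph{record} a rule means to add a term constructor $f$ and, for every instance $A_1,\ldots,A_l/A_0$ of the rule in the extended language, the axiom
\[
t_1:A_1\land\cdots\land t_l:A_l\to f(t_1,\ldots,t_l):A_0.
\]
Thus $\mathsf{(J)}$ records modus ponens. A system has \emph{internalization} if, for each theorem $A$, some $t:A$ is a theorem.

\begin{theorem}
Let $\mathcal C$ be a Hilbert calculus of finite width whose rules are admissible in $\LPP$. Extend $\PPJ$ by adding the axioms and rules of $\mathcal C$, recording its rules, and applying $\mathsf{(AN!)}$ to all new axioms. The resulting system does not have internalization, even for flat threshold formulas.
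\end{theorem}

\begin{proof}
Let $m\geq2$ bound the widths in $\mathcal C$ and in the $\LPP$-schemes of $\PPJ$. Let $A^\circ$ result from $A$ by replacing every maximal subformula $t:B$ with $\top$. Let $T$ be the set of all $A$ such that $A^\circ$ is derivable in $\cH_m(\Sigma_{\mathrm{th}})$.

The set $T$ contains every formula $t:B$. It also contains all axioms, since the axioms about terms become tautologies. It is closed under modus ponens and the rules of $\mathcal C$. So $\cE(t)=T$, for all $t$, is an evidence function for the extended system.

Consider the models that have this evidence function at every world. In them each $t:B$ behaves as a fixed truth constant, so all axioms hold and all rules preserve validity over this class. Hence $t:A$ can be a theorem only if $A\in T$. The formula of Theorem~\ref{thm:strict} is a theorem of $\PPJ$ and does not belong to $T$.
\end{proof}

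The freshness condition removes this obstacle. Let $\PPJf$ consist of $\cF$ in the language with terms, the axioms $\mathsf{(J)}$ and $\mathsf{(+)}$, the axioms that record $\mathsf{(RE)}$ and $\mathsf{(IV)}$ with one constructor each, and $\mathsf{(AN!)}$ for all these axioms.

\begin{theorem}
The system $\PPJf$ is sound and weakly complete for its models. A formula $A$ is a theorem if and only if $t:A$ is a theorem for some $t$. The satisfiability problem of $\PPJf$ is $\pspace$-complete.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:fresh} applies, with the formulas $t:A$ treated as atomic. When a world is split, both copies keep its evidence function. In the final model we put $\cE_w(t)=\{A\mid t:A\in\Gamma_w\}$.

Internalization follows by induction on derivations. Axioms and conclusions of $\mathsf{(AN!)}$ are justified by $\mathsf{(AN!)}$, and all other rules are recorded. Conversely, the function that maps every term to the set of theorems is an evidence function. By soundness, if $t:A$ is a theorem then so is $A$.

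For the complexity we use two results of Kokkinis~\cite[Theorems 19 and 22]{kok}. Satisfiability in an iterated threshold logic over any class of evaluations of basic formulas extending the classical ones is $\pspace$-hard. It lies in $\pspace^{\mathsf C}$ if satisfiability of conjunctions of basic formulas and their negations lies in $\mathsf C$. Here the basic formulas are the variables and the formulas $t:A$. We show that $\mathsf C=\mathsf{coNP}$ works, following the unification method of~\cite{kuznets} and~\cite[Theorem 31]{kok}.

Such a conjunction is unsatisfiable exactly when it has complementary propositional literals, or a conjunct $\lnot t:A$ with $A\in\cE(t)$, where $\cE$ is the least evidence function satisfying its positive conjuncts. The membership $A\in\cE(t)$ is witnessed by a tree that follows the term $t$. We guess its shape, a positive conjunct or an axiom scheme at each leaf, and a disjunct of the disjunctive normal form of each side condition. This gives a syntactic unification problem, linear constraints on thresholds, and one freshness constraint for each use of $\mathsf{(IV)}$.

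We compute a most general unifier as a directed acyclic graph. Whenever two thresholds are identified, we add a linear equation. Both unification and solvability of the linear system can be checked in polynomial time.

The freshness constraints can be met exactly when the unifier maps each $q$ to a propositional variable or a formula metavariable that does not occur in the images of the corresponding $A$, $B$ and $C$. This condition is necessary, since compound formulas and occurrences persist under substitution. It is sufficient, since the remaining formula metavariables can be replaced by distinct new propositional variables. It can be checked on the graph in polynomial time, which gives the $\mathsf{coNP}$ bound.
\end{proof}

\section{Conclusion}\label{sec:concl}

In a semialgebraic language that expresses certainty, a single numerical operator rules out every Hilbert calculus of finite width. Further operators, nesting and admissible rules do not change this. For rational thresholds one freshness condition is enough for a finite calculus, and it gives a justification logic with internalization at no cost in complexity.

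Three questions remain open. The first is whether arbitrary admissible rules can help when certainty is not expressible, for example in the language with the single operator ``more likely than not''. Our result for such languages covers only model-preserving rules. The second is whether the dichotomy extends to operators definable with exponentiation, such as entropy bounds, where Theorem~\ref{thm:signs} is not available. The third is whether independence and comparative conditional probability have finite calculi with fresh variables.

\end{document}
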